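# A Short Convergence Proof for the Stochastic Haugazeau Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madariaga has shown that Haugazeau's best approximation method with random outer approximations converges strongly, almost surely and in mean square, provided that the weak cluster points of the iterates lie in the target set. We give a short, self-contained proof of all parts of his theorem. One nonincreasing scalar sequence bounds the squared error, and its decrements bound the squared steps. The proof needs no martingale theory, no Kadec–Klee argument, and no formula for the Haugazeau operator. It also shows that a single weak cluster point in the target set suffices. A short proof for the randomly activated block-iterative algorithm follows.

**Keywords.** Best approximation, Haugazeau method, random fixed point algorithm, strong convergence.

## 1. Introduction

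In what follows, $\mathcal H$ denotes a separable real Hilbert space, $\langle\cdot\mid\cdot\rangle$ its scalar product, and $\|\cdot\|$ its norm. All random variables are defined on a complete probability space $(\Omega,\mathcal F,\mathsf P)$.

Haugazeau's method [8] projects a point onto a closed convex set by replacing that set, at each iteration, with an intersection of two half-spaces containing it. For $(x,y,z)\in\mathcal H^3$, set

$$
\begin{aligned}
H(x,y)&=\{w\in\mathcal H\mid \langle w-y\mid x-y\rangle\le 0\},\\
C(x,y,z)&=H(x,y)\cap H(y,z),\\
Q(x,y,z)&=\begin{cases}\operatorname{proj}_{C(x,y,z)}x,&\text{if } C(x,y,z)\ne\varnothing;\\ y,&\text{otherwise.}\end{cases}
\end{aligned}
\tag{1.1}
$$

Abstract deterministic forms of the method are analyzed in [1, 3, 7]. The following stochastic form is due to Madariaga [9].

**Algorithm 1.1.** Given a nonempty closed convex set $Z\subset\mathcal H$ and $x_0\in L^2(\Omega,\mathcal F,\mathsf P;\mathcal H)$, iterate

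$$
\begin{array}{l}
\text{for } n=0,1,\ldots\\
\left\lfloor\begin{array}{l}
\text{choose an }\mathcal H\text{-valued random variable } a_n \text{ with } Z\subset H(x_n,a_n)\text{ a.s.}\\
\text{choose a }[0,1]\text{-valued random variable }\lambda_n\\
r_n=x_n+\lambda_n(a_n-x_n)\\
x_{n+1}=Q(x_0,x_n,r_n).
\end{array}\right.
\end{array}
\tag{1.2}
$$

In [9], $a_n$ is also required to be square integrable and $\lambda_n$ to be strictly positive. We need neither condition.

The main result of [9], its Theorem 3.1, describes the asymptotic behavior of (1.2). Its proof obtains measurability from Haugazeau's four-case formula for $Q$, and the convergence of $\|x_n-x_0\|$ from Doob's submartingale theorem. It then proceeds as in the deterministic result [1, Proposition 2.1]: every weak cluster point is identified with $\overline x=\operatorname{proj}_Zx_0$, the whole sequence is deduced to converge weakly, and the Kadec–Klee property yields strong convergence. Applying the deterministic result to each sample path would avoid Doob's theorem, but would still rest on those three steps and on the formula for $Q$.

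We dispense with all of these ingredients. After the usual induction showing that the half-spaces contain $Z$, everything follows from two inequalities for the gap $g_n=\|\overline x-x_0\|^2-\|x_n-x_0\|^2$, namely

$$
\|x_n-\overline x\|^2\le g_n
\qquad\text{and}\qquad
\|r_n-x_n\|^2\le\|x_{n+1}-x_n\|^2\le g_n-g_{n+1}.
$$

Since $(g_n)_{n\in\mathbb N}$ is monotone, one weak cluster point in $Z$ drives it to $0$.

These inequalities are known. The induction and the step estimates are classical [1, 3, 7]. The error bound appears in Bednarczuk, Jezierska, and Rutkowski [5, Proposition 6], where it is used to compare algorithms while strong convergence is taken from [1]. Our contribution is to derive the whole stochastic theorem from them, under a weaker cluster point hypothesis and with a direct proof of measurability.

Section 2 fixes the notation and shows that $Q$ is measurable. The main theorem is proved in Section 3. In Section 4, we derive the other convergence theorem of [9], which concerns common fixed points.

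## 2. Notation and background

### 2.1. Notation

We abbreviate $L^2(\Omega,\mathcal F,\mathsf P;\mathcal H)$ to $L^2(\mathcal H)$ and write $\mathfrak W(x_n)_{n\in\mathbb N}$ for the set of weak limits of subsequences of $(x_n)_{n\in\mathbb N}$.

Let $T\colon\mathcal H\to\mathcal H$ have fixed point set $\operatorname{Fix}T$. We call $T$ firmly quasinonexpansive if $\|Tx-z\|^2+\|Tx-x\|^2\le\|x-z\|^2$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$. We call $\operatorname{Id}-T$ demiclosed at $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ together imply $x\in\operatorname{Fix}T$.

### 2.2. Preliminary results

Expanding scalar products gives two other descriptions of $H(x,y)$:

$$
w\in H(x,y)\quad\Longleftrightarrow\quad\|y-x\|^2\le\langle w-x\mid y-x\rangle,
\tag{2.1}
$$

$$
w\in H(x,y)\quad\Longleftrightarrow\quad\|w-y\|^2\le\|w-x\|^2-\|y-x\|^2.
\tag{2.2}
$$

We use three textbook facts [4]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences. Closed balls are weakly closed. The projector onto a nonempty closed convex set $C$ is continuous and satisfies

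$$
(\forall x\in\mathcal H)\quad C\subset H(x,\operatorname{proj}_Cx).
\tag{2.3}
$$

The next proof selects the first suitable term of a dense sequence, a standard device in the theory of measurable multifunctions [6].

**Lemma 2.1.** *The map $Q\colon\mathcal H^3\to\mathcal H$ is Borel measurable.*

*Proof.* Let $D=\{e_j\}_{j\in\mathbb N}$ be dense in $\mathcal H$ and write $t=(x,y,z)$. We first check that $D\cap C(t)$ is dense in $C(t)$. Let $w\in C(t)$ and $\tau>1$. The point $y+\tau(w-y)$ lies in $H(x,y)$ and, by (2.1), in the interior of $H(y,z)$, which is $\mathcal H$ if $z=y$. As $H(x,y)$ is a half-space or the whole space, this point is a limit of points of $D\cap H(x,y)$, and these eventually lie in $C(t)$. Letting $\tau\downarrow1$ proves the claim.

Set $f_j(t)=\|e_j-x\|^2$ on the closed set $\{t\mid e_j\in C(t)\}$ and $f_j(t)=+\infty$ elsewhere. Each $f_j$ is Borel, and so is $f=\inf_jf_j$. On $[f=+\infty]$, density gives $C(t)=\varnothing$, so $Q(t)=y$. On $[f<+\infty]$, it gives $f(t)=\|Q(t)-x\|^2$. On the latter set, for $m\ge1$, let $Q_m(t)$ be the first $e_j$ such that $f_j(t)<f(t)+1/m$. Then $Q_m$ is Borel, and (2.2)–(2.3) yield $\|Q_m(t)-Q(t)\|^2<1/m$. Hence $Q$ is Borel. $\square$

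## 3. Convergence analysis

The following statement contains [9, Theorem 3.1], item by item.

**Theorem 3.1.** *In Algorithm 1.1, set $\overline x=\operatorname{proj}_Zx_0$ and $\mathcal X_n=\sigma(x_0,\ldots,x_n)$. Then:*

(i) *Every $x_n$ is well defined and belongs to $L^2(\mathcal H)$.*

(ii) *$(\forall n\in\mathbb N)$ $Z\subset H(x_0,x_n)\cap H(x_n,r_n)$ a.s.*

(iii) *There is $\ell\in L^2(\mathbb R)$ such that $\|x_n-x_0\|\uparrow\ell\le\|\overline x-x_0\|$ a.s.*

(iv) *$(x_n)_{n\in\mathbb N}$ is bounded a.s.*

(v) *$\sum_n\mathsf E\|x_{n+1}-x_n\|^2<+\infty$, and $\sum_n\mathsf E(\|x_{n+1}-x_n\|^2\mid\mathcal X_n)<+\infty$ a.s.*

(vi) *$\sum_n\mathsf E(\lambda_n^2\|a_n-x_n\|^2)<+\infty$, and $\sum_n\mathsf E(\lambda_n^2\|a_n-x_n\|^2\mid\mathcal X_n)<+\infty$ a.s.*

(vii) *Suppose that $\mathfrak W(x_n)_{n\in\mathbb N}\cap Z\ne\varnothing$ a.s. By (iv), this holds in particular if $\mathfrak W(x_n)_{n\in\mathbb N}\subset Z$ a.s. Then $x_n\to\overline x$ strongly a.s. and strongly in $L^2(\mathcal H)$.*

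*Proof.* Since $Q$ is defined everywhere and Borel, all $x_n$ and $r_n$ are random variables. Discard a null set so that $Z\subset H(x_n,a_n)$ for every $n$, and argue pointwise on the rest of $\Omega$.

(ii): For every $z\in Z$, (2.1) and $\lambda_n^2\le\lambda_n$ give

$$
\|r_n-x_n\|^2\le\lambda_n\|a_n-x_n\|^2\le\langle z-x_n\mid r_n-x_n\rangle .
$$

Thus $Z\subset H(x_n,r_n)$. Suppose that $Z\subset H(x_0,x_n)$, as is the case for $n=0$. Then $C_n=C(x_0,x_n,r_n)$ contains $Z$, so $x_{n+1}=\operatorname{proj}_{C_n}x_0$. By (2.3), $Z\subset C_n\subset H(x_0,x_{n+1})$, which completes the induction.

Now set $g_n=\|\overline x-x_0\|^2-\|x_n-x_0\|^2$. Since $\overline x$ and $x_{n+1}$ both lie in $C_n$, (2.2) yields

$$
\|x_n-\overline x\|^2\le g_n
\qquad\text{and}\qquad
\lambda_n^2\|a_n-x_n\|^2\le\|x_{n+1}-x_n\|^2\le g_n-g_{n+1}.
\tag{3.1}
$$

In particular, $0\le g_{n+1}\le g_n\le g_0$. Moreover, $\mathsf Eg_0\le\mathsf E\|z-x_0\|^2<+\infty$ for any fixed $z\in Z$.

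(i), (iii), and (iv): The sequence $\|x_n-x_0\|=\sqrt{g_0-g_n}$ increases to a limit $\ell\le\sqrt{g_0}$, and $\sqrt{g_0}=\|\overline x-x_0\|\in L^2(\mathbb R)$.

(v) and (vi): By telescoping in (3.1), each of the four nonnegative series has expectation at most $\mathsf Eg_0$. Each is therefore finite a.s.

(vii): Let $z\in\mathfrak W(x_n)_{n\in\mathbb N}\cap Z$. The closed ball of center $x_0$ and radius $\ell$ contains the iterates, hence also $z$. Thus $\sqrt{g_0}\le\|z-x_0\|\le\ell\le\sqrt{g_0}$, and so $g_n\downarrow g_0-\ell^2=0$ a.s. By dominated convergence, $\mathsf Eg_n\to0$. Both assertions now follow from $\|x_n-\overline x\|^2\le g_n$. $\square$

**Remark 3.2.**

(i) The hypothesis $\mathfrak W(x_n)_{n\in\mathbb N}\cap Z\ne\varnothing$ a.s. is also necessary for almost sure convergence to $\overline x$, since $\overline x\in Z$.

(ii) Passing from the convergence of objective values to convergence in norm is a familiar use of uniform convexity in outer approximation methods; compare [7]. Bauschke, Chen, and Wang [2] avoid the Kadec–Klee property by a Cauchy sequence argument. Their argument relies on nested outer approximations, whereas the sets $C_n$ need not be nested.

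## 4. Application to common fixed points

We turn to the setting of [9, Problem 4.1].

**Problem 4.1.** Let $k$ be a random variable with values in a measurable space $(K,\mathcal K)$ and with distribution $\mu$. For every $\kappa\in K$, let $T_\kappa\colon\mathcal H\to\mathcal H$ be firmly quasinonexpansive, with $\operatorname{Id}-T_\kappa$ demiclosed at $0$. Assume that $(\kappa,x)\mapsto T_\kappa x$ is jointly measurable and that

$$
Z=\{z\in\mathcal H\mid T_\kappa z=z\text{ for }\mu\text{-almost every }\kappa\}\ne\varnothing .
$$

Given $x_0\in L^2(\mathcal H)$, compute $\operatorname{proj}_Zx_0$.

The next lemma shows that this projection exists. It adapts the description of a fixed point set as an intersection of half-spaces from [3].

**Lemma 4.2.** *There is $K_0\in\mathcal K$ such that $\mu(K_0)=1$ and $Z=\bigcap_{\kappa\in K_0}\bigcap_{x\in\mathcal H}H(x,T_\kappa x)$. In particular, $Z$ is closed and convex.*

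*Proof.* Let $D$ be a countable dense subset of $Z$. Then $K_0=\{\kappa\in K\mid D\subset\operatorname{Fix}T_\kappa\}$ is measurable and has full measure. For $\kappa\in K_0$ and $x\in\mathcal H$, firm quasinonexpansiveness and (2.2) show that the closed set $H(x,T_\kappa x)$ contains $D$, hence $Z$. Conversely, $z\in H(z,T_\kappa z)$ forces $T_\kappa z=z$. $\square$

We can now prove [9, Theorem 4.3].

**Theorem 4.3.** *Consider Problem 4.1. Fix an integer $M\ge1$, $\delta\in\left]0,1/M\right[$, and $\varepsilon\in\left]0,1\right[$. At iteration $n$, choose the following random variables:*

- *indices $k_{1,n},\ldots,k_{M,n}$, each with distribution $\mu$ and independent of $\sigma(x_0,\ldots,x_n)$;*
- *weights $\beta_{1,n},\ldots,\beta_{M,n}$ in $[0,1]$ that sum to $1$ a.s., with $\beta_{i,n}\ge\delta$ whenever $i$ maximizes $\|T_{k_{i,n}}x_n-x_n\|$;*
- *a relaxation parameter $\lambda_n$ in $[\varepsilon,1]$.*

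*Update by*

$$
\left\lfloor\begin{array}{l}
p_n=\sum_{i=1}^M\beta_{i,n}T_{k_{i,n}}x_n\\[1mm]
s_n=\sum_{i=1}^M\beta_{i,n}\|T_{k_{i,n}}x_n-x_n\|^2\\[1mm]
L_n=\dfrac{s_n+1_{[p_n=x_n]}}{\|p_n-x_n\|^2+1_{[p_n=x_n]}}\\[3mm]
a_n=x_n+L_n(p_n-x_n)\\[1mm]
x_{n+1}=Q\bigl(x_0,x_n,x_n+\lambda_n(a_n-x_n)\bigr).
\end{array}\right.
\tag{4.1}
$$

*Then $x_n\to\operatorname{proj}_Zx_0$ strongly a.s. and strongly in $L^2(\mathcal H)$.*

*Proof.* By joint measurability, Lemma 2.1, and induction, all quantities in (4.1) are random variables. Work on the almost sure event on which the weights always sum to $1$ and every $k_{i,n}$ lies in the set $K_0$ of Lemma 4.2. For every $z\in Z$,

$$
\|p_n-x_n\|^2\le s_n\le\langle z-x_n\mid p_n-x_n\rangle .
$$

The first inequality is the convexity of $\|\cdot\|^2$. The second is the weighted average of (2.1) for the inclusions $z\in H(x_n,T_{k_{i,n}}x_n)$. In particular, $s_n=0$ when $p_n=x_n$. Hence, in all cases, $L_n\ge1$ and $L_n\|p_n-x_n\|^2=s_n$. Together with the condition on the weights, this gives

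$$
\delta\|T_{k_{1,n}}x_n-x_n\|^2\le s_n\le L_ns_n=\|a_n-x_n\|^2\le\langle z-x_n\mid a_n-x_n\rangle .
\tag{4.2}
$$

By (2.1), $Z\subset H(x_n,a_n)$, so (4.1) is an instance of Algorithm 1.1.

The distribution of $(k_{1,n},x_n)$ is the product of $\mu$ and the distribution of $x_n$. Tonelli's theorem, (4.2), and Theorem 3.1(vi) therefore yield

$$
\begin{aligned}
\mathsf E\int_K\sum_n\|T_\kappa x_n-x_n\|^2\,\mu(d\kappa)
&=\sum_n\mathsf E\|T_{k_{1,n}}x_n-x_n\|^2\\
&\le\frac1{\delta\varepsilon^2}\sum_n\mathsf E\bigl(\lambda_n^2\|a_n-x_n\|^2\bigr)<+\infty .
\end{aligned}
\tag{4.3}
$$

Thus, for almost every $\omega$, we have $T_\kappa x_n(\omega)-x_n(\omega)\to0$ for $\mu$-almost every $\kappa$. By demiclosedness, each point of $\mathfrak W(x_n(\omega))_{n\in\mathbb N}$ is fixed by all these operators $T_\kappa$, and so lies in $Z$. Theorem 3.1(vii) concludes the proof. $\square$

**Remark 4.4.** The extrapolation in (4.1) goes back to [7, 10]. The last step of the proof, which integrates the residuals and invokes demiclosedness, is that of [9] with the conditional expectations removed.

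**Remark 4.5.** Because one cluster point suffices, the relaxation parameters in Theorem 4.3 may tend to $0$. Assume only that $\varepsilon_n\le\lambda_n\le1$, where the constants $\varepsilon_n\ge0$ satisfy $\sum_n\varepsilon_n^2=+\infty$. An example is $\lambda_n=1/\sqrt{n+1}$.

Set $\rho_n=\mathsf E\|T_{k_{1,n}}x_n-x_n\|^2$. By (4.2) and Theorem 3.1(vi), $\sum_n\varepsilon_n^2\rho_n<+\infty$. Hence $\liminf\rho_n=0$, and $\sum_{n\in N}\rho_n<+\infty$ for some infinite set $N\subset\mathbb N$. The equality in (4.3), summed over $N$ only, and demiclosedness show that the weak cluster points of $(x_n)_{n\in N}$ lie in $Z$ a.s. This subsequence is bounded a.s., so it has such a point. By Theorem 3.1(vii), the whole sequence converges to $\operatorname{proj}_Zx_0$ in both modes.
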